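\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ln}{\mathcal{L}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\binf}{\boldsymbol{\infty}}

\begin{document}

\title{\Large\bf The least favorable tree for the phylogenetic scan test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PhyloScan test compares microbiome compositions through the largest sum of independent node scores over three consecutive nodes of a lineage. Its null distribution depends on the phylogeny, and we ask which phylogeny is least favorable. We prove that the caterpillar stochastically maximizes the statistic among all rooted trees of a given size, whenever the scores have a nonincreasing or a log-concave density. The critical values of the classical scan on a line are therefore valid on every tree. For the $\chi^2_1$ scores of PhyloScan, exactly one other shape ties with the caterpillar. The analogous comparison for pairs of nodes holds for all score distributions, but for triplets we show that it can fail by an arbitrarily large factor, even for a nondecreasing density. For arbitrary distributions and any window length $k$, it is restored by adding $k-1$ nodes to the line. Finally, we show that the leading effect of shape on the upper tail of a large binary tree is an explicit multiple of its number of cherries.
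\end{abstract}

\section{Introduction}\label{sec:intro}

Differences between groups of microbiome samples are often concentrated along a few evolutionary lineages. The PhyloScan test of \citet{TMN} exploits this. It attaches a score to every internal node of a phylogenetic tree, adds the scores over each grandparent--parent--child triplet, and rejects when the largest sum is too large. Under a Dirichlet-tree multinomial null model the scores are asymptotically independent $\chi^2_1$ variables. The triplets overlap in a pattern dictated by the tree, so the test is calibrated separately for each phylogeny.

This raises the question of which shape needs the highest threshold. Counting windows does not answer it, because every binary phylogeny with $n\ge3$ internal nodes has either $n-2$ or $n-3$ triplets. The answer depends on how they overlap. One candidate is the caterpillar, whose internal nodes form a single lineage. On it the statistic is the maximum of a moving sum, the classical discrete scan statistic [\citet{GNW}]. If the caterpillar is least favorable, then every upper bound on the tail of that statistic applies to all trees.

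Distributions of runs and scans on a given directed tree or acyclic graph have been computed by \citet{Aki} and \citet{IA}. The closest comparisons \emph{between} trees that we know of come from extremal graph theory. \citet{PT} showed that the path has the fewest independent sets among trees of a given order. \citet{SSW} proved bounds of this kind for $k$-trees, which cover Bernoulli scores with at most one success allowed per window. \citet{Galvin} recently proved that paths minimize the number of homomorphisms into any loop threshold graph. After approximating the score distribution by uniform laws on finite sets, their theorem says that the line is least favorable for windows of \emph{two} nodes, whatever the distribution. For general target graphs the path need not be the minimizer [\citet{Leontovich}, \citet{CL}]. Paths are also extremal in some problems about a different statistic, the range of a graph-indexed random walk [\citet{BJM}, \citet{Zhu}].

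The argument for pairs uses the fact that a branch constrains the rest of the tree through one number, so any two constraints are comparable. With triplets there are two numbers. In addition, the ancestors and the descendants of a branching point constrain its scores in opposite orders. We overcome both obstacles for nonincreasing and for log-concave densities, which together include all chi-square and normal scores. We also show that some hypothesis on the distribution is necessary, so the theorem for pairs does not extend to triplets as it stands. A slightly longer line, however, dominates every tree for every distribution and window length.

Section \ref{sec:setup} recalls the statistic and fixes notation. Section \ref{sec:main} proves the comparison with the line and then treats arbitrary score distributions. Section \ref{sec:app} derives a tree-free critical value for PhyloScan and measures how conservative it is. Section \ref{sec:disc} lists the questions that remain open.

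\section{Scan statistics for phylogenetic trees}\label{sec:setup}

Consider a rooted phylogeny on $K$ operational taxonomic units (OTUs). Only its internal nodes carry scores, so we let $\T$ denote the rooted tree that they form, and $n\le K-1$ their number. Every finite rooted tree arises in this way. The root has depth $0$, and $R(A)$ is the parent of a node $A$. A node is a \emph{tip} if it has no children in $\T$, and is \emph{branching} if it has at least two. If the phylogeny is binary, then $n=K-1$, each node of $\T$ has at most two children, and the tips of $\T$ are the \emph{cherries}, the nodes whose two children are both OTUs. The caterpillar corresponds to the \emph{line} $\Ln_n$, a path of $n$ nodes rooted at one end.

Let the scores $Z_A$, $A\in\T$, be i.i.d.\ real random variables. A \emph{chain} is a sequence of nodes each of which is the parent of the next, and a \emph{triplet} is a chain of three nodes. Define
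\[
W_k(\T)=\max\Big\{\sum_{A\in C}Z_A:\ C\text{ is a chain of $k$ nodes in }\T\Big\},
\]
with $\max\emptyset=-\infty$. Write $F_j$ for the $\chi^2_j$ distribution function and $\bar F_j=1-F_j$. The PhyloScan statistic is $W_3(\T)$ with $Z_A=F_1^{-1}(1-p_A)$, where $p_A$ is the p-value at node $A$. By Theorem 1 of \citet{TMN}, these scores are asymptotically independent under the global null as the group sizes grow. Like that paper, we calibrate the test in the limiting model of independent scores.

We use two conditions on the score distribution. In both, the scores take values in an interval $J$ of $\mathbb R$ or of $\mathbb Z$, and have a density $p$ that is positive on $J$, with respect to Lebesgue or counting measure.
\begin{itemize}
\item[(D)] $p$ is nonincreasing on $J$.
\item[(LC)] $\log p$ is concave on $J$.
\end{itemize}
The $\chi^2_1$ density satisfies (D) but not (LC). Condition (LC) covers $\chi^2_d$ for $d\ge2$, and the normal, binomial and Poisson distributions.

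\section{The least favorable tree}\label{sec:main}

\subsection{Overview}

We treat single nodes, pairs and triplets simultaneously. Fix thresholds $w_1,w_2,w_3\in(-\infty,\infty]$. Call an assignment of scores \emph{admissible} if every chain of $j\le3$ nodes has sum at most $w_j$, and put
\[
Q(\T)=P\big(W_1(\T)\le w_1,\ W_2(\T)\le w_2,\ W_3(\T)\le w_3\big).
\]
We will turn $\T$ into a line by a sequence of moves, none of which increases $Q$. The move is the inverse of the generalized tree shift of \citet{Csikvari}, which \citet{CL} and \citet{Galvin} used for constraints on pairs.

To analyze it for triplets we need an inequality for a line that is constrained at both ends. Let $x_1,\dots,x_N$ be the scores on $\Ln_N$, where $N\ge2$. For $\ba,\bb\in(-\infty,\infty]^2$ define
\begin{align*}
\Psi_N(\ba,\bb)=P\big(x\text{ is admissible},\ &x_1\le\alpha_1,\ x_1+x_2\le\alpha_2,\\
&x_N\le\beta_1,\ x_N+x_{N-1}\le\beta_2\big).
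\end{align*}
This function is nondecreasing in each argument. Reversing the line shows that $\Psi_N(\ba,\bb)=\Psi_N(\bb,\ba)$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum, and $\binf=(\infty,\infty)$. The following lemma says that the bounds are easiest to meet when the tighter ones are at the same end.

\begin{lem}\label{lem:sort}
Under (D) or (LC), for all $N\ge2$ and all $\ba,\bb$,
\[
\Psi_N(\ba,\bb)\le\Psi_N(\ba\wedge\bb,\ \ba\vee\bb).
\]
\end{lem}

The proof is in Appendix A1.

\subsection{Regrafting a branch}\label{sec:regraft}

Suppose that $\T$ is not a line, and let $A$ be a branching node of maximal depth. Each child of $A$ is then the top of a line. Choose one of these lines. Detach all the other children of $A$, with their descendants, and make them children of the tip of the chosen line. The resulting tree $\T'$ has $n$ nodes and one tip fewer than $\T$. We claim that under (D) or (LC),
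\begin{equation}\label{eq:regraft}
Q(\T')\le Q(\T).
\end{equation}

First suppose that $A$ is not the root. Put $A_1=R(A)$ and $A_2=A$, and let $A_3,\dots,A_N$ be the chosen line, so that $N\ge3$. Call $A_1,\dots,A_N$ the \emph{segment}, and write $x_i=Z_{A_i}$. Let $\mathcal D$ be the set of moved nodes and $\mathcal U$ the set of all other nodes off the segment. Condition on the scores in $\mathcal U\cup\mathcal D$. The chains that avoid the segment are the same in both trees. We may assume that they meet their thresholds, since otherwise both conditional probabilities vanish.

No chain of at most three nodes meets both $\mathcal U$ and $\mathcal D$. Those that meet $\mathcal U$ and the segment are the same in both trees, and they intersect the segment in $\{A_1\}$ or $\{A_1,A_2\}$. Together they impose bounds
\[
x_1\le\alpha_1,\qquad x_1+x_2\le\alpha_2,
\]
where an absent bound is recorded as $\infty$. In $\T'$, the chains that meet $\mathcal D$ and the segment impose bounds $x_N\le\beta_1$ and $x_N+x_{N-1}\le\beta_2$. In $\T$ the corresponding chains impose $x_2\le\beta_1$ and $x_1+x_2\le\beta_2$, with the same $\bb$. Set
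\[
a=\alpha_1\wedge\beta_1,\qquad a^+=\alpha_1\vee\beta_1,\qquad r=\alpha_2\wedge\beta_2,
\]
\[
Y(s,t)=P\big(x\text{ is admissible on }\Ln_N,\ x_1\le s,\ x_2\le t,\ x_1+x_2\le r\big).
\]
The conditional probability of admissibility is $\Psi_N(\ba,\bb)$ for $\T'$ and $Y(\alpha_1,\beta_1)$ for $\T$. We compare them in three steps.

\begin{enumerate}
\item[(a)] Apply Lemma \ref{lem:sort}, and then discard the bound $\alpha_2\vee\beta_2$ on the last pair:
\begin{equation}\label{eq:a}
\Psi_N(\ba,\bb)\le\Psi_N\big((a,r),(a^+,\infty)\big).
\end{equation}

\item[(b)] On the right side of \eqref{eq:a}, condition on $x_1=z$, where $z\le a\wedge w_1$. The remaining scores lie on a line of $N-1\ge2$ nodes. The bounds at its first end are $\gamma_1=(r\wedge w_2)-z$ and $\gamma_2=w_3-z$. A second application of Lemma \ref{lem:sort}, followed by discarding the bounds at the last end, gives
\[
\Psi_{N-1}\big((\gamma_1,\gamma_2),(a^+,\infty)\big)\le\Psi_{N-1}\big((\gamma_1\wedge a^+,\gamma_2),\binf\big).
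\]
Integrating over $z$, we obtain
\begin{equation}\label{eq:b}
\Psi_N\big((a,r),(a^+,\infty)\big)\le Y(a,a^+).
\end{equation}

\item[(c)] The events defining $Y(a,a^+)$ and $Y(a^+,a)$ coincide where $x_1,x_2\le a$. On the rest of the first event, $x_1\le a<x_2\le a^+$. There, exchanging $x_1$ and $x_2$ permutes the individual scores and does not increase the sum over any chain of two or three nodes. The exchange preserves the product measure and maps the rest of the first event into the rest of the second. Hence
\begin{equation}\label{eq:c}
Y(a,a^+)\le Y(a^+,a).
\end{equation}
\end{enumerate}

The pair $(\alpha_1,\beta_1)$ is either $(a,a^+)$ or $(a^+,a)$. In both cases \eqref{eq:a}--\eqref{eq:c} give $\Psi_N(\ba,\bb)\le Y(\alpha_1,\beta_1)$, and taking expectations proves \eqref{eq:regraft}.

If $A$ is the root, take the segment to be $A_1=A$ followed by the chosen line, so that $N\ge2$ and $\mathcal U$ is empty. With $\bb$ defined from $\T'$ as before, the moved nodes impose only $x_1\le\beta_1$ in $\T$. Now \eqref{eq:regraft} follows from
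\begin{equation}\label{eq:root}
\Psi_N(\binf,\bb)=\Psi_N(\bb,\binf)\le\Psi_N\big((\beta_1,\infty),\binf\big).
\end{equation}

Repeating the move leads to our main result. For $n\ge4$, let $\Ln_n^*$ be the tree obtained from $\Ln_{n-1}$ by giving its second node one additional child.

\begin{thm}\label{thm:main}
Let $\T$ be any rooted tree with $n$ nodes.
\begin{enumerate}
\item[(i)] Under (D) or (LC), $Q(\T)\ge Q(\Ln_n)$ for all $w_1,w_2,w_3$. In particular,
\[
P\big(W_3(\T)>w\big)\le P\big(W_3(\Ln_n)>w\big)\quad\text{for every }w.
\]
\item[(ii)] For $\chi^2_1$ scores and any $w\in(0,\infty)$, equality holds in the last display if and only if $\T$ is $\Ln_n$ or $\Ln_n^*$.
\end{enumerate}
\end{thm}

Appendix A2 completes the proof.

\subsection{Comparison under arbitrary score distributions}

Conditions (D) and (LC) were used only through Lemma \ref{lem:sort}. Since no condition is needed for pairs, one might expect that they can be removed. They cannot, and even unimodality is insufficient.

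\begin{thm}\label{thm:counter}
For every $\epsilon>0$ there are a rooted tree $\T$ with two tips, a nondecreasing density on $[0,1]$, and a threshold $w$ such that, with $n$ the number of nodes of $\T$,
\[
P\big(W_3(\T)\le w\big)<\epsilon\,P\big(W_3(\Ln_n)\le w\big).
\]
\end{thm}

The construction, given in Appendix A3, makes the admissible scores fall into blocks of three, each with one large value. A line can keep the large value in the middle of every block. At a fork, one of the three arms must instead carry it at the far end of every block, and its large values must then be sorted.

The failure can always be repaired by lengthening the line. The number of extra nodes depends on neither the tree nor the distribution.

\begin{thm}\label{thm:general}
For i.i.d.\ scores with any distribution, every rooted tree $\T$ with $n$ nodes, every $k\ge1$ and every $w$,
\[
P\big(W_k(\T)>w\big)\le P\big(W_k(\Ln_{n+k-1})>w\big).
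\]
\end{thm}

The proof, in Appendix A4, adapts the entropy bound for tree-indexed Markov chains that \citet{CL} used to count homomorphisms.

\section{Application to PhyloScan}\label{sec:app}

Throughout this section the scores are $\chi^2_1$ and $n\ge3$.

\subsection{A tree-free critical value}

For a level $\eta\in(0,1)$, define $w_{n,\eta}$ by
\[
P\Big(\max_{1\le i\le n-2}(Z_i+Z_{i+1}+Z_{i+2})>w_{n,\eta}\Big)=\eta.
\]
These values increase with $n$. By Theorem \ref{thm:main}, rejecting when $W_3(\T)>w_{K-1,\eta}$ has level $\eta$ on every phylogeny with $K$ OTUs, binary or not. The caterpillar attains the level, so no smaller threshold has this property. Part (i) gives the same guarantee for a test that scans single nodes, pairs and triplets together, with any thresholds jointly calibrated on the line.

\subsection{Size of the shape effect}

The next theorem shows which feature of a binary phylogeny governs the gap in Theorem \ref{thm:main}.

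\begin{thm}\label{thm:tail}
Let $\T$ have $n$ nodes, each with at most two children. Let $b$ be the number of triplets, $b_0$ the number of nodes of depth one that are not tips, and $s$ the number of branching nodes of depth at least two. As $w\to\infty$, uniformly in $n$ and $\T$,
\begin{align}
-\log P\big(W_3(\T)\le w\big)={}&b\bar F_3(w)-e^{-w/2}\Big\{\frac4\pi(b-b_0)+\frac{6\sqrt2-8}{\pi}\,s\Big\}\nonumber\\
&+\mathcal O\big(nw^{-1/2}e^{-w/2}\big).\label{eq:tail}
\end{align}
Consequently, if $c$ is the number of cherries,
\begin{equation}\label{eq:ratio}
\frac{\log P(W_3(\T)\le w)}{\log P(W_3(\Ln_n)\le w)}
=1-\frac{6\sqrt2-8}{\sqrt{2\pi w}}\cdot\frac cn+\mathcal O\Big(\frac1w+\frac1n\Big).
\end{equation}
\end{thm}

The proof is in Appendix A5. To apply it, note that the line contains $\lfloor n/3\rfloor$ disjoint triplets, so $1-\eta\le F_3(w_{n,\eta})^{\lfloor n/3\rfloor}$. Since $\bar F_3(w)\ge e^{-w/2}$, this gives $w_{n,\eta}\ge2\log n-\mathcal O(1)$ for fixed $\eta$. By \eqref{eq:ratio}, the size of the tree-free test lies between $\eta-\mathcal O((\log n)^{-1/2})$ and $\eta$, uniformly over binary phylogenies.

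\section{Discussion}\label{sec:disc}

A single one-dimensional calculation calibrates PhyloScan for all phylogenies of a given size. The resulting test is exact on two shapes of $\T$, conservative on all others, and asymptotically exact on binary phylogenies.

We have not proved Theorem \ref{thm:main} for windows of four or more nodes. A neighboring branch can then constrain an interior part of the overlap between two windows, and Lemma \ref{lem:sort} does not handle such constraints. For those windows our result is Theorem \ref{thm:general}.

Two questions also remain for triplets with arbitrary scores. Theorems \ref{thm:counter} and \ref{thm:general} show that the least number of extra nodes that always suffices is one or two, and we do not know which. Moreover, the example in Theorem \ref{thm:counter} lies far in the lower tail. It leaves open whether the line is least favorable for every score distribution at conventional significance levels.

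\appendix
\section*{Appendix}

We use two standard inequalities. \emph{Harris's inequality} [\citet{Harris}] states that, for independent real variables, two decreasing events are nonnegatively correlated, and an increasing and a decreasing event are nonpositively correlated. The \emph{four functions theorem} [\citet{AD}, \citet{KR}] states that if nonnegative measurable functions on $\mathbb R^d$ or $\mathbb Z^d$ satisfy $f_1(s)f_2(s')\le f_3(s\wedge s')f_4(s\vee s')$ for all $s,s'$, then $\int f_1\int f_2\le\int f_3\int f_4$ for Lebesgue or counting measure.

\subsection*{A1. Proof of Lemma \ref{lem:sort}}

\emph{Under (D).} If $\ba\le\bb$ or $\bb\le\ba$, equality holds by symmetry. Otherwise we may assume that $\alpha_1<\beta_1$ and $\alpha_2>\beta_2$. Put
\[
I_0=(-\infty,\alpha_1],\quad I_1=(\alpha_1,\beta_1],\quad I'_0=(-\infty,\beta_2],\quad I'_1=(\beta_2,\alpha_2],
\]
and $E_{ij}=I_i\times I'_j$. Let $\nu(E,E')$ be the probability that $x$ is admissible, $(x_1,x_1+x_2)\in E$ and $(x_N,x_N+x_{N-1})\in E'$. Then $\nu$ is symmetric, and
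\begin{align*}
\Psi_N(\ba,\bb)&=\nu(E_{00}\cup E_{01},\ E_{00}\cup E_{10}),\\
\Psi_N(\ba\wedge\bb,\ba\vee\bb)&=\nu(E_{00},\ E_{00}\cup E_{01}\cup E_{10}\cup E_{11}).
\end{align*}
After cancelling common terms, it remains to show that
\begin{equation}\label{eq:cross}
\nu(E_{01},E_{10})\le\nu(E_{11},E_{00}).
\end{equation}

Let $x\in J^N$ belong to the event on the left. Then $x_1<x_N$ and $x_1+x_2>x_N+x_{N-1}$. This is impossible for $N\le3$, so assume $N\ge4$. Define
\[
\Phi(x)=(x_N,\ x_1+x_2-x_N,\ x_3,\dots,x_{N-1},\ x_1).
\]
This is a linear involution with integer coefficients, so it preserves both Lebesgue and counting measure. Its second coordinate satisfies
\[
x_{N-1}<x_1+x_2-x_N<x_2,
\]
and therefore lies in $J$. By (D), the joint density at $\Phi(x)$ is at least that at $x$.

The point $\Phi(x)$ is admissible. Its first coordinate is $x_N\le w_1$, the sums of its first two and first three coordinates are unchanged, and no coordinate other than the first has increased. Finally, $(x_N,x_1+x_2)\in E_{11}$ and $(x_1,x_1+x_{N-1})\in E_{00}$. Thus $\Phi(x)$ belongs to the event on the right of \eqref{eq:cross}, which proves that inequality.

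\medskip
\emph{Under (LC).} Fix the total $t=x_1+\dots+x_N$ and use the partial sums $s=(s_1,\dots,s_{N-1})$ as coordinates, with $s_0=0$ and $s_N=t$. Let $g_1(y)=p(y)\mathbf 1\{y\le w_1\}$ and $g_l(y)=\mathbf 1\{y\le w_l\}$ for $l=2,3$. The joint density restricted to admissible scores is
\[
\rho_t(s)=\prod_{0\le i<j\le N,\ j-i\le3}g_{j-i}(s_j-s_i).
\]
When $s,s'$ are replaced by $s\wedge s',s\vee s'$, the two increments from $i$ to $j$ keep their sum and stay between their original values. Each $g_l$ is log-concave with interval support, so
\[
\rho_t(s)\rho_t(s')\le\rho_t(s\wedge s')\rho_t(s\vee s').
\]

Let $S(\ba,\bb)$ be the set on which $s_j\le\alpha_j$ and $s_{N-j}\ge t-\beta_j$ for $j=1,2$. Let $\psi_t(\ba,\bb)$ be the integral of $\rho_t$ over this set. If $s\in S(\ba,\bb)$ and $s'\in S(\bb,\ba)$, then
\[
s\wedge s'\in S(\ba\wedge\bb,\ba\vee\bb),\qquad s\vee s'\in S(\ba\vee\bb,\ba\wedge\bb).
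\]
The four functions theorem gives
\[
\psi_t(\ba,\bb)\,\psi_t(\bb,\ba)\le\psi_t(\ba\wedge\bb,\ba\vee\bb)\,\psi_t(\ba\vee\bb,\ba\wedge\bb).
\]
The substitution $s_i\mapsto t-s_{N-i}$ shows that $\psi_t$ is symmetric, so both sides are squares. Take square roots and integrate over $t$. \qed

\subsection*{A2. Proof of Theorem \ref{thm:main}}

Each regrafting removes one tip, so repeated regrafting ends at $\Ln_n$. Part (i) follows from \eqref{eq:regraft}.

For (ii), take $w_1=w_2=\infty$ and $w_3=w$. List the nodes of $\Ln_n^*$ with the additional child first, followed by $\Ln_{n-1}$ from its root downward. The triplets are exactly the sets of three consecutive nodes in this list. Hence $W_3(\Ln_n^*)$ and $W_3(\Ln_n)$ have the same distribution.

We next show that \eqref{eq:regraft} is strict in three cases. It suffices to prove strictness conditionally when all scores off the segment lie in $(0,w/4)$, an event of positive probability. On this event the triplets that avoid the segment meet the threshold, and every finite $\alpha_j$ or $\beta_j$ lies in $(w/2,w)$. The bound $\beta_2$ is always finite. Each family of configurations below contains a nonempty open subset of $(0,\infty)^N$, and so has positive probability.
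\begin{enumerate}
\item[(1)] \emph{$A$ is the root.} Take $x_2$ just below $w$ and the other scores near $0$. These configurations are counted by the last term of \eqref{eq:root} but not by the middle term.
\item[(2)] \emph{$A$ has depth at least two.} Then $\alpha_2\vee\beta_2<w$. Take $x_{N-1}$ and $x_N$ just below $w/2$ and the other scores near $0$. These configurations are gained when the bound on the last pair is discarded, so \eqref{eq:a} is strict.
\item[(3)] \emph{$A$ has depth one, is the only branching node, and has exactly two children, neither of them a tip.} Then $N\ge4$, $\ba=\binf$ and $\beta_1<\beta_2<w$, so $(\alpha_1,\beta_1)=(a^+,a)$. Take $x_1\in(\beta_1,\beta_2)$, $x_4$ just below $w$, and the other scores near $0$. These configurations are counted by $Y(a^+,a)$ and have $x_1>a$. They are not images of admissible configurations under the exchange in step (c), because $x_1+x_3+x_4>w$. So \eqref{eq:c} is strict.
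\end{enumerate}

A regrafting at $A$ changes neither the depth nor the children of any other branching node. If $\T$ has a branching node of depth other than one, the process therefore eventually meets case (1) or (2). If $\T$ has no such node and is not a line, its root has a single child $A$, which is the only branching node. If $A$ has three or more children, the first move creates a branching node of depth at least two, and case (2) follows. If $A$ has two children, either case (3) applies or $\T=\Ln_n^*$. \qed

\subsection*{A3. Proof of Theorem \ref{thm:counter}}

\emph{The tree.} Fix $m\ge1$, and put $N=3m+1$ and $n=3N$. Divide a line of $3(2m+1)$ nodes into consecutive \emph{blocks} of three. Attach another line, of $m$ blocks, below the middle node of the middle block. The resulting tree $\T$ has two tips. It consists of a central block and three \emph{arms} of $m$ blocks, one adjacent to each node of the central block. We also divide $\Ln_n$ into $N$ consecutive blocks.

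\emph{The values.} For a positive integer $M$, let $H=100M^2$. Let $\mathcal Y$ consist of the \emph{small} values $4Mt+j$ and the \emph{large} values $H-u$, where $t,j,u$ are integers with
\[
|t|\le M,\qquad 1\le j\le M,\qquad 2\le u\le2M.
\]
Small values have absolute value at most $5M^2$, so a triple from $\mathcal Y$ with sum $H$ contains exactly one large value. Since $|j+j'-u|<4M$, its entries are
\begin{equation}\label{eq:triple}
4Mt+j,\qquad H-j-j',\qquad -4Mt+j'
\end{equation}
in some order. For each position of the large value there are $D=(2M+1)M^2$ such ordered triples.

Call a labeling of the nodes by $\mathcal Y$ \emph{tight} if every triplet has sum at most $H$ and every block has sum exactly $H$. Let $\tau$ be the number of tight labelings of $\T$.

\emph{Tight labelings of $\T$.} Read each block of an arm outward from the center. If $y$ and $y'$ are consecutive blocks of an arm, the two triplets that straddle them give
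\begin{equation}\label{eq:monotone}
y'_1\le y_1,\qquad y'_3\ge y_3.
\end{equation}
If $y$ is the first block of an arm and $z$ is the label of the adjacent central node, then $z+y_1+y_2\le H$, so $y_3\ge z$. One central label is large. In the arm adjacent to it, the third entry of every block must therefore be large.

Choose the $N$ blocks independently and uniformly from the $3D$ triples with sum $H$, condition on the central block, and let $M\to\infty$ with $m$ fixed. In the arm just singled out, all third entries are large with probability $3^{-m}$. Given this, \eqref{eq:monotone} requires both the parameters $t$ of the first entries and the parameters $u$ of the third entries to be nonincreasing along the arm. These are two independent i.i.d.\ sequences in which the probability of a tie tends to zero. The probability that both are nonincreasing thus tends to $(m!)^{-2}$. In each of the other two arms the first entries must be nonincreasing, which has probability tending to $1/m!$. Hence
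\[
\tau\le(1+o(1))\,(3D)^N\,3^{-m}(m!)^{-4}.
\]

\emph{Tight labelings of the line.} Label each block of $\Ln_n$ in the order \eqref{eq:triple}, with strictly decreasing values of $t$ and arbitrary $j,j'$. The first entries then strictly decrease and the third entries strictly increase. So every triplet that is not a block has sum at most $H-1$. The number of these labelings is
\[
\lambda=\binom{2M+1}{N}M^{2N}=(1+o(1))\frac{D^N}{N!}.
\]
Since $(3m)!\le27^m(m!)^3$,
\[
\limsup_{M\to\infty}\frac\tau\lambda\le\frac{3^{2m+1}(3m+1)!}{(m!)^4}\le\frac{3(3m+1)\,243^m}{m!}.
\]
The right side tends to zero with $m$. Fix $m$ and then $M$ so that $\tau/\lambda<\epsilon$.

\emph{The density.} For $x\in[\min\mathcal Y,\max\mathcal Y+1]$, let $y(x)$ be the largest element of $\mathcal Y$ not exceeding $x$. For $\theta>1$, the density $p(x)=\theta^{y(x)}/C_\theta$ on this interval is nondecreasing. Take $w=H+1$. For either tree,
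\[
C_\theta^n\,P(W_3\le w)=\sum_{y\in\mathcal Y^n}\theta^{\sum_Ay_A}\,V(y),
\]
where $V(y)$ is the volume of the set of score vectors $x$ with $y(x_A)=y_A$ for all $A$ and all triplet sums at most $w$. This volume does not depend on $\theta$.

If $V(y)>0$, then all triplet sums of $y$ are at most $H$. The exponent of $\theta$ is then at most $NH$, with equality exactly when $y$ is tight. For tight $y$, the differences $x_A-y_A$ are nonnegative and sum to at most $1$ on each block, so $V(y)\le6^{-N}$. For the $\lambda$ labelings of the line constructed above, $V(y)=6^{-N}$. Indeed, each level set of $y(\cdot)$ has length at least $1$, and the block constraints already force every other triplet sum to be at most $(H-1)+2=w$. Therefore
\[
\limsup_{\theta\to\infty}\frac{P(W_3(\T)\le w)}{P(W_3(\Ln_n)\le w)}\le\frac\tau\lambda<\epsilon.
\]
Choose $\theta$ large, map the support onto $[0,1]$ by an increasing affine function, and transform $w$ accordingly. \qed

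\subsection*{A4. Proof of Theorem \ref{thm:general}}

Let $\mu$ be the score distribution and $q=P(W_k(\Ln_{n+k-1})\le w)$. We may assume that $q>0$. Let $M\ge n+k$ be a multiple of $n$. Place independent scores $Z_1,\dots,Z_M$ around a cycle, and let $E$ be the event that all $M$ sums of $k$ cyclically consecutive scores are at most $w$. Divide these windows into $M/n$ groups of $n$ consecutive windows. Each group meets the threshold with probability $q$, so Harris's inequality gives $P(E)\ge q^{M/n}$.

Let $\nu$ be the law of the scores conditioned on $E$. It is invariant under rotation. Let $d_j\ge0$ be the expected relative entropy, with respect to $\mu$, of the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$ under $\nu$. The chain rule gives $\sum_{j=1}^Md_j=-\log P(E)$. The law of $Z_{j+1}$ given $Z_2,\dots,Z_j$ is an average of its laws given $Z_1,\dots,Z_j$. Convexity of relative entropy and rotation invariance therefore give $d_j\le d_{j+1}$. It follows that
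\begin{equation}\label{eq:dk}
d_k\le\frac{-\log P(E)}{M-k+1}\le\frac{M}{M-k+1}\cdot\frac{-\log q}{n}.
\end{equation}

Now generate scores on $\T$ from the root downward. For a node $A$ put $j(A)=\min\{\operatorname{depth}(A)+1,k\}$. Draw its score from the $\nu$-conditional law of $Z_{j(A)}$ given $Z_1,\dots,Z_{j(A)-1}$, evaluated at the scores of its $j(A)-1$ nearest ancestors, listed from the top. By induction and rotation invariance, the chain of $j(A)$ nodes ending at $A$ has the law of $(Z_1,\dots,Z_{j(A)})$ under $\nu$. The law so constructed is thus concentrated on $\{W_k(\T)\le w\}$. Its relative entropy with respect to $\mu^{\otimes n}$ is $\sum_Ad_{j(A)}\le nd_k$.

By Jensen's inequality, a law concentrated on an event $E'$ has relative entropy at least $-\log\mu^{\otimes n}(E')$. Together with \eqref{eq:dk}, this gives
\[
-\log P\big(W_k(\T)\le w\big)\le\frac{M}{M-k+1}(-\log q).
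\]
Let $M\to\infty$. \qed

\subsection*{A5. Proof of Theorem \ref{thm:tail}}

Put $\delta=w^{-1/2}e^{-w/2}$. All implied constants below are absolute. Index each triplet by its lowest node $A$, and let $B_A$ be the event that its sum exceeds $w$. Order the triplets by the depth of $A$, breaking ties arbitrarily. Following \citet{TMN}, let $\mathcal N_A$ be the set of earlier triplets that share two nodes with the triplet of $A$. It consists of the triplet of $R(A)$, if there is one, and the triplet of a sibling of $A$, if that comes earlier. Thus $|\mathcal N_A|=0$ for $b_0$ triplets, $|\mathcal N_A|=2$ for $s$ triplets, and $|\mathcal N_A|=1$ for the rest. Define
\[
q_A=P\Big(B_A\cap\bigcap_{C\in\mathcal N_A}B_C^c\Big),\qquad
h_A=P\Big(B_A\ \Big|\bigcap_{C\text{ before }A}B_C^c\Big).
\]
Then $P(W_3(\T)\le w)=\prod_A(1-h_A)$.

\emph{Replacing $h_A$ by $q_A$.} We use the conditioning argument of \citet{BS}. If two triplets are disjoint, both exceed $w$ with probability $\bar F_3(w)^2=\mathcal O(\delta)$. If they share one node, conditioning on its score, as in Appendix A2 of \citet{TMN}, shows that this probability is
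\[
\bar F_1(w)+\int_0^w\frac{e^{-y/2}}{\sqrt{2\pi y}}\,e^{-(w-y)}\,dy=\mathcal O(\delta).
\]

The event defining $q_A$ involves at most five nodes, and each node lies in at most seven triplets. Call an earlier triplet \emph{near} if it contains one of these nodes and \emph{far} otherwise, so that at most $35$ are near. Let $E_1$ be the event that no near triplet exceeds $w$, and $E_2$ the event that no far triplet does. Then
\[
h_A=\frac{P(B_A\cap E_1\mid E_2)}{P(E_1\mid E_2)}.
\]
By Harris's inequality the denominator lies between $1-35\bar F_3(w)$ and $1$. The event $E_2$ is independent of the event defining $q_A$, so the numerator lies between
\[
q_A-\sum_{C\text{ near},\ C\notin\mathcal N_A}P(B_A\cap B_C\mid E_2)\quad\text{and}\quad q_A.
\]
By Harris's inequality again, each term of the sum is at most $P(B_A\cap B_C)=\mathcal O(\delta)$. Since $q_A\le\bar F_3(w)$, we obtain $-\log(1-h_A)=q_A+\mathcal O(\delta)$. Hence
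\begin{equation}\label{eq:sumq}
-\log P\big(W_3(\T)\le w\big)=\sum_Aq_A+\mathcal O(n\delta).
\end{equation}

\emph{Evaluating $q_A$.} The triplet of $A$ and those in $\mathcal N_A$ all contain the pair $\{R(A),R(R(A))\}$, and their third nodes are distinct. Let $S\sim\chi^2_2$ and standard normal $\xi_1,\xi_2,\xi_3$ be independent, and put
\[
G_0=0,\qquad G_d=P\big(S+\max_{i\le d}\xi_i^2>w\big)\quad(d=1,2,3).
\]
Then $q_A=G_{d+1}-G_d$ with $d=|\mathcal N_A|$, and $G_1=\bar F_3(w)$. We have $P(S+y>w)=e^{-w/2}e^{(y\wedge w)/2}$. So for $d=2,3$, with $U_d=\max_{2\le i\le d}|\xi_i|$,
\begin{align*}
dG_1-G_d&=d\,e^{-w/2}\,E\big[e^{(\xi_1^2\wedge w)/2}\,\mathbf 1\{|\xi_1|<U_d\}\big]\\
&=d\sqrt{2/\pi}\;e^{-w/2}\int_0^\infty e^{-(t^2-w)_+/2}\,P(U_d>t)\,dt\\
&=d\sqrt{2/\pi}\;e^{-w/2}\,EU_d+\mathcal O(e^{-w}).
\end{align*}
Here $EU_2=\sqrt{2/\pi}$. Also $U_3=(|\xi_2+\xi_3|+|\xi_2-\xi_3|)/2$, so $EU_3=2/\sqrt\pi$. Up to $\mathcal O(e^{-w})$, the values of $q_A$ for $|\mathcal N_A|=0,1,2$ are therefore
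\[
\bar F_3(w),\qquad \bar F_3(w)-\frac4\pi e^{-w/2},\qquad \bar F_3(w)-\frac{6\sqrt2-4}{\pi}e^{-w/2}.
\]
Substituting them in \eqref{eq:sumq} proves \eqref{eq:tail}.

Finally, $b\in\{n-2,n-3\}$ and $b_0\le2$. The tree has $c-1$ branching nodes, of which at most three have depth less than two, so $s=c+\mathcal O(1)$. The line has $b=n-2$, $b_0=1$ and $s=0$. Subtracting the two instances of \eqref{eq:tail} gives
\[
\log\frac{P(W_3(\T)\le w)}{P(W_3(\Ln_n)\le w)}=\frac{6\sqrt2-8}{\pi}\,c\,e^{-w/2}+\mathcal O\big(\bar F_3(w)+n\delta\big).
\]
Since $\bar F_3(w)=\sqrt{2w/\pi}\,e^{-w/2}(1+\mathcal O(1/w))$, formula \eqref{eq:tail} also gives
\[
-\log P\big(W_3(\Ln_n)\le w\big)=(n-2)\sqrt{2w/\pi}\;e^{-w/2}\big(1+\mathcal O(w^{-1/2})\big).
\]
Dividing the first of these displays by the second proves \eqref{eq:ratio}. \qed

\end{document}
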